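# From Near-Linear to Quadratic: A Conditional Running-Time Dichotomy for Influence Maximization with One-Way Complementarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence maximization for one product can be approximated within $1-1/e-\epsilon$ in near-linear time. Lu, Chen and Lakshmanan asked whether this speed survives when a complementary product also spreads, as in their Com-IC model. Assuming the $k$-Cycle Hypothesis, we answer the question for Self Influence Maximization at every complementary parameter setting where the objective is submodular.

Outside two degenerate cases, the answer depends on the stand-alone adoption probabilities $a$ of the promoted product and $b$ of its complement. If $b<a$, we give an unconditional algorithm that matches the near-linear bound of the single-product algorithm TIM up to a factor $(1-b)/(a-b)$. If $b\ge a$, the hypothesis excludes near-linear time, even for one seed and any constant ratio. If $b>a$ and the complement does not make adoption certain, it excludes truly subquadratic time, which is tight. Under the same hypothesis, we exclude near-linear time for Complementary Influence Maximization when $0<b\le a$ and each product strictly helps the other.

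## 1 Introduction

Viral marketing looks for a few early adopters whose influence will carry a product through a social network [8]. For a single product, reverse-reachable sets (RR-sets) make this task scalable [4, 15]. They work because of an accounting argument: a sample is expensive only when it contains many nodes, and then the optimum is large and few samples are needed.

The Comparative Independent Cascade (Com-IC) model of Lu, Chen and Lakshmanan [10] adds a second product. Owners of a game console $\mathcal B$, say, are more willing to buy a headset $\mathcal A$. In *Self Influence Maximization* (SelfInfMax), we choose seeds for $\mathcal A$ while $\mathcal B$ spreads from fixed seeds. In *Complementary Influence Maximization* (CompInfMax), we choose seeds for $\mathcal B$ to help $\mathcal A$.

RR-sets extend to this setting, but the accounting argument does not. Deciding whether one user owns $\mathcal B$ may require a long search that adds nothing to the sample. The algorithms of [10] take quadratic time in the worst case, and the first open problem of that paper asks whether near-linear time is possible.

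We show that the answer changes at a sharp threshold. Suppose $\mathcal A$ is more contagious than $\mathcal B$. Then any user whom we inspect as a possible source of $\mathcal B$ would have been, with comparable probability, a successful source of $\mathcal A$. This restores the accounting. Otherwise, the cascade of $\mathcal B$ can carry out a hard computation without making any seed for $\mathcal A$ very valuable, and the best seed depends on the outcome.

Let $N$ be the size of the network and $k$ the budget. As in [10, 15], *near-linear* means $\tilde O(kN)$ for fixed model parameters and accuracy. The first three contributions below concern SelfInfMax when $\mathcal B$ strictly helps $\mathcal A$, is unaffected by $\mathcal A$, and has $b>0$. These are exactly the non-degenerate submodular cases.

- For $b<a$ we give a near-linear $(1-1/e-\epsilon)$-approximation. For $b=a$ the same algorithm takes time $\tilde O(kN\sqrt n)$ on $n$ nodes (§5).
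- For every $b\ge a$, the $k$-Cycle Hypothesis implies that time $N^{1+\Omega(1)}$ is necessary, even for one seed (§6.2).
- If $b>a$ and $q_{\mathcal A|\mathcal B}<1$, the conditional lower bound rises to $N^{2-o(1)}$. The algorithm of [10] then has the optimal exponent (§6.3).
- Under the same hypothesis, CompInfMax needs time $N^{1+\Omega(1)}$ when $0<b\le a$ and each product strictly helps the other (§6.4).

The constructions of three gadgets are deferred to the appendix.

## 2 Background & Related Work

Borgs et al. [4] introduced RR-sets. The TIM algorithm of Tang et al. [15] gives a $(1-1/e-\epsilon)$-approximation with probability $1-n^{-\ell}$ in expected time $O((k+\ell)N\log n/\epsilon^2)$. Seddighin [14] and Zhang [16] recently removed the factor $k$ for a single product.

For SelfInfMax, Lu et al. [10] give the generators RR-SIM and RR-SIM+. Their time bounds multiply that of TIM by a data-dependent factor, which can be linear in $n$ even when $b<a$. For example, take a directed cycle with unit edge probabilities, $\Omega(n)$ seeds for $\mathcal B$, and $q_{\mathcal A|\mathcal B}<1$. For $k=1$, both methods draw $\Omega(n)$ samples and visit $\Omega(n)$ nodes in each.

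Chen and Zhang [5] determined exactly when Com-IC is submodular. Our SelfInfMax threshold lies inside their submodular region, so it differs in kind from NP-hardness results for non-submodular cascades [13]. Peng [12] proved fine-grained lower bounds for influence maximization in fully dynamic networks. Our networks are static.

The $k$-Cycle Hypothesis is stated by Ancona et al. [3]; see also [9]. Its use for reachability between specified pairs of nodes is known [7]. Our task is to encode that problem in a cascade where every node may be chosen as a seed and all nodes have the same adoption probabilities. We borrow sprinkling and tree-graph bounds from percolation theory [1], and series-parallel amplification from Moore and Shannon [11].

## 3 The Com-IC Model

Let $G=(V,E,p)$ be a directed graph with edge probabilities, and put $n=|V|$ and $N=|V|+|E|$. We abbreviate the four global adoption probabilities (GAPs) as
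$$a=q_{\mathcal A|\emptyset},\qquad c=q_{\mathcal A|\mathcal B},\qquad b=q_{\mathcal B|\emptyset},\qquad b'=q_{\mathcal B|\mathcal A}.$$
Throughout, the products are complementary: $a\le c$ and $b\le b'$.

**Possible worlds.** We use the equivalent description in [10, §5.1]. Each edge $e$ is *live* with probability $p_e$. Each node $v$ draws thresholds $\alpha^v_{\mathcal A},\alpha^v_{\mathcal B}$ uniformly from $[0,1]$. All these choices are independent. Call $v$

- *$\mathcal A$-ready* if $\alpha^v_{\mathcal A}\le a$;
- *$\mathcal A$-willing* if $\alpha^v_{\mathcal A}\le c$;
- *$\mathcal B$-ready* if $\alpha^v_{\mathcal B}\le b$.

The seeds in $S_{\mathcal A}$ and $S_{\mathcal B}$ adopt their respective products. A node is *informed* of a product if it has a live in-edge from an adopter. A node informed of $\mathcal A$ adopts it if the node is $\mathcal A$-ready, or is $\mathcal A$-willing and has adopted $\mathcal B$. The rule for $\mathcal B$ is symmetric. Since users reconsider, timing is irrelevant: the final adopters form the least sets closed under these rules. Let $\sigma_{\mathcal A}(S_{\mathcal A},S_{\mathcal B})$ be the expected number of $\mathcal A$-adopters.

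**One-way complementarity.** By [5, Theorem 3], $\sigma_{\mathcal A}$ is submodular in $S_{\mathcal A}$ on all networks exactly when $b=b'$, $a=c$, or $b=0$. In the last two cases, $b'$ has no effect on who adopts $\mathcal A$. So the whole submodular region is covered by assuming $b=b'$.

In that case, a node adopts $\mathcal B$ if and only if it is the end of a live path from $S_{\mathcal B}$ whose non-initial nodes are $\mathcal B$-ready. We call this a *$\mathcal B$-path*; paths may have length zero. A node is *passable* if it is $\mathcal A$-ready, or is $\mathcal A$-willing and adopts $\mathcal B$.

The RR-set $R(v)$ consists of the nodes having a live path to $v$ whose non-initial nodes are passable. Node $v$ adopts $\mathcal A$ if and only if $S_{\mathcal A}$ meets $R(v)$.

## 4 Problem Statements and Main Results

**Problem 1 (SelfInfMax).** Given $G$, $S_{\mathcal B}$ and $k$, maximize $\sigma(S):=\sigma_{\mathcal A}(S,S_{\mathcal B})$ over $S\subseteq V$ with $|S|=k$. Denote the optimum by $\mathrm{OPT}_k$.

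**Problem 2 (CompInfMax).** Given $G$, $S_{\mathcal A}$ and $k$, maximize the *boost* $\sigma_{\mathcal A}(S_{\mathcal A},S)-\sigma_{\mathcal A}(S_{\mathcal A},\emptyset)$ over $S\subseteq V$ with $|S|=k$.

**Theorem 1.** *Let $b=b'$, and suppose one of the following cases applies:*
$$\Gamma=\begin{cases}1&\text{if }a=c\text{ or }b=0,\\ (1-b)/(a-b)&\text{if }b<a,\\ \sqrt{n/b}&\text{if }b=a>0.\end{cases}$$
*For $\epsilon\in(0,1)$ and $\ell\ge1$, SelfInfMax can be approximated within $1-1/e-\epsilon$, with probability at least $1-2n^{-\ell}$, in expected time $O(\Gamma(k+\ell)N\log n/\epsilon^2)$.*

The lower bounds concern randomized word-RAM algorithms that succeed with probability at least $2/3$. We write $h$ for the cycle length, since $k$ is the budget.

**The $k$-Cycle Hypothesis [3].** For every $\epsilon>0$ there is an $h$ such that no $O(M^{2-\epsilon})$-time algorithm detects cycles of length $h$ in directed graphs with $M$ edges.

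**Theorem 2.** *Assume the hypothesis. Fix GAPs with $a<c$, $b=b'>0$ and $b\ge a$, and consider SelfInfMax with $k=1$.*

*(i) For some $\gamma>0$, no $O(N^{1+\gamma})$-time algorithm achieves approximation ratio $N^{-\gamma}$.*

*(ii) If $b>a$ and $c<1$, then for every $\epsilon>0$ there is $\gamma>0$ such that no $O(N^{2-\epsilon})$-time algorithm achieves ratio $N^{-\gamma}$.*

**Corollary 1.** *Assume the hypothesis, and fix complementary GAPs for which SelfInfMax is submodular. A near-linear constant-factor approximation exists if and only if $a=c$, $b=0$, or $b<a$. In those cases the ratio $1-1/e-\epsilon$ is attainable in near-linear time.*

**Theorem 3.** *Assume the hypothesis, and fix GAPs with $0<b\le a<c$ and $b<b'$. For some $\gamma>0$, no $O(N^{1+\gamma})$-time algorithm achieves ratio $N^{-\gamma}$ for CompInfMax. This holds even when $k=1$ and the optimal boost is at least $1$.*

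## 5 Approximation Algorithms

In this section $b=b'$.

### 5.1 The RR-LOCAL Algorithm

To *scan* a node is to draw its two thresholds and the status of all its in-edges. Each node is scanned at most once per sample.

> **RR-LOCAL$(v)$.** Start with $R=\{v\}$. For each node $w$ that enters $R$, call Resolve$(w)$. If $w$ is passable, add its live in-neighbors to $R$. Return $R$.
>
> **Resolve$(w)$.** If $w$ is already scanned, return. Otherwise:
> 1. Scan $w$. Whenever a newly scanned node is $\mathcal B$-ready, scan its unscanned live in-neighbors.
> 2. Mark each newly scanned node that is in $S_{\mathcal B}$, or is $\mathcal B$-ready and has a live in-edge from a marked node. Repeat, by a forward search over the revealed live edges, until nothing changes.

After each call, every scanned $\mathcal B$-ready node has all its live in-neighbors scanned. Hence a $\mathcal B$-path ending at a scanned node is entirely scanned. By induction on the calls, the marked nodes are exactly the scanned $\mathcal B$-adopters. So passability is decided correctly, and the output is $R(v)$.

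Let $X(v)\supseteq R(v)$ be the set of scanned nodes. The running time is
$$O\Big(\sum_{u\in X(v)}(1+\mathrm{indeg}(u))\Big).\tag{1}$$
If $a=c$ or $b=0$, passability depends only on a node's thresholds and its membership in $S_{\mathcal B}$. In those cases Resolve scans only $w$, and $X(v)=R(v)$.

### 5.2 Exchanging the Two Products

In a given world, $X(v)$ can be much larger than $R(v)$. The next lemma compares them in probability, one node at a time.

**Lemma 1.** *If $b<a$, then for all $u,v$,*
$$\Pr[u\in X(v)]\le\frac{1-b}{a-b}\,\Pr[u\in R(v)].$$
*If $b=a>0$, then $\sum_v\Pr[u\in X(v)]\le \mathrm{OPT}_1^2/b$ for all $u$.*

*Proof.* Let $D$ be the set of nodes reachable from $u$ by live paths whose non-initial nodes satisfy $\alpha_{\mathcal B}\le b$. Let $\partial D$ be the set of nodes outside $D$ with a live in-edge from $D$. Define $D'$ and $\partial D'$ in the same way using the condition $\alpha_{\mathcal A}\le b$. The pairs $(D,\partial D)$ and $(D',\partial D')$ have the same distribution.

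Fix a possible value $(U,F)$ of these pairs, and put $O=V\setminus(U\cup F)$. Call $y\in O$ *outer-passable* if one of the following holds:

- $y$ is $\mathcal A$-ready;
- $y$ is $\mathcal A$-willing and is the end of a $\mathcal B$-path that starts outside $U$ and has all its non-initial nodes in $O$.

Outer-passable nodes are passable. Let $I_v$ be the set of $x\in F$ having a live path to $v$ whose non-initial nodes are outer-passable. Thus $I_v\subseteq R(v)$.

The set $I_v$ depends only on thresholds in $O$ and edges with tail outside $U$. Each of the events $(D,\partial D)=(U,F)$ and $(D',\partial D')=(U,F)$ depends only on thresholds in $U\cup F$ and edges with tail in $U$. So each event is independent of $I_v$. Put $\phi_v(U,F)=1$ if $v\in U$, and $\phi_v(U,F)=\Pr[I_v\ne\emptyset]$ otherwise.

*An upper bound for scanning.* Suppose $(D,\partial D)=(U,F)$. A $\mathcal B$-path ending in $O$ avoids $U$, since otherwise its end would lie in $D$. Its non-initial nodes also avoid $F$, which contains no $\mathcal B$-ready node. Hence every passable node of $O$ is outer-passable.

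If $u\in X(v)$, then $u$ was scanned during Resolve$(w)$ for some $w\in R(v)$, and this $w$ lies in $U$. Take a path witnessing $w\in R(v)$. If $v\notin U$, its last node in $U\cup F$ belongs to $F$, and therefore to $I_v$. It follows that
$$\Pr[u\in X(v)]\le\mathbb E\,\phi_v(D,\partial D)=\mathbb E\,\phi_v(D',\partial D').\tag{2}$$

*The case $b<a$.* Condition on $(D',\partial D')=(U,F)$. All nodes of $U\setminus\{u\}$ are $\mathcal A$-ready, so $v\in U$ implies $u\in R(v)$. The thresholds $\alpha_{\mathcal A}$ on $F$ are independent and uniform on $(b,1]$, and are independent of $I_v$.

If $I_v\neq\emptyset$, its first element in a fixed order is therefore $\mathcal A$-ready with probability $(a-b)/(1-b)$. When it is, $u\in R(v)$. Thus
$$\Pr[u\in R(v)]\ge\frac{a-b}{1-b}\,\mathbb E\,\phi_v(D',\partial D'),$$
and (2) gives the claim.

*The case $b=a$.* For $x\in F$ we have $\sum_v\Pr[x\in I_v]\le\sigma(\{x\})\le\mathrm{OPT}_1$. Therefore
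$$\sum_v\phi_v(U,F)\le|U|+|F|\,\mathrm{OPT}_1.$$
Also $\mathbb E|D'|\le\sigma(\{u\})\le\mathrm{OPT}_1$. For $x\ne u$, the event $x\in D'\cup\partial D'$ does not depend on $\alpha^x_{\mathcal A}$, so $\mathbb E|\partial D'|\le\frac{1-b}{b}\mathbb E|D'|$. Summing (2) over $v$ gives at most
$$\mathrm{OPT}_1+\tfrac{1-b}{b}\,\mathrm{OPT}_1^2\le\mathrm{OPT}_1^2/b.\qquad∎$$

### 5.3 Expected Time Complexity

We use the sampling guarantee of [15], in the form of [10, Theorems 6 and 7]. Put
$$\lambda=(8+2\epsilon)\,n\Big(\ell\ln n+\ln\tbinom nk+\ln2\Big)\big/\epsilon^2.$$
Greedy maximum coverage on at least $\lambda/\mathrm{OPT}_k$ independent RR-sets with uniform roots is a $(1-1/e-\epsilon)$-approximation with probability at least $1-n^{-\ell}$.

*Proof of Theorem 1.* In each case of the theorem,
$$\sum_v\Pr[u\in X(v)]\le\Gamma\cdot\mathrm{OPT}_1.$$
In the first two cases, use $\sum_v\Pr[u\in R(v)]=\sigma(\{u\})$, together with $X(v)=R(v)$ or Lemma 1. In the third, take the geometric mean of the bounds $\mathrm{OPT}_1^2/b$ and $n$. By (1), one sample has expected cost $O(\Gamma N\,\mathrm{OPT}_1/n)$.

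We choose the sample size by a stopping rule in the style of [6]. Let $\Lambda=\lceil(\ell+1)\log_2n\rceil$. Draw RR-sets until some node has appeared $\Lambda$ times, and let $\tau$ be the number drawn. Considering the best single seed shows that $\mathbb E\tau\le\Lambda n/\mathrm{OPT}_1$.

A binomial variable with mean at most $\Lambda/6$ reaches $\Lambda$ with probability at most $2^{-\Lambda}$. By a union bound over nodes, $\tau\ge\Lambda n/(6\,\mathrm{OPT}_1)$ with probability at least $1-n^{-\ell}$.

Now run greedy on $\theta=\lceil6\lambda\tau/(\Lambda n)\rceil$ fresh samples. On the event above, $\theta\ge\lambda/\mathrm{OPT}_1\ge\lambda/\mathrm{OPT}_k$, as required. Moreover $\mathbb E(\tau+\theta)=O(\lambda/\mathrm{OPT}_1)$. By Wald's identity, sampling takes expected time $O(\Gamma N\lambda/n)$. Greedy takes time linear in the total sample size, plus $O(kn)$. ∎

**Remarks.** Since $\mathrm{OPT}_k\ge k$, it always suffices to draw $\lceil\lambda/k\rceil$ samples, each at cost $O(N)$. Run this way, the algorithm of [10] takes time $\tilde O(nN)$, which matches Theorem 2(ii).

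For $b<b'$, the Sandwich Approximation of [10] solves two one-way instances, in which $\mathcal B$ has adoption probability $b$ and $b'$ respectively. Theorem 1 solves both in near-linear time when $b'<a$.

## 6 Lower Bounds

### 6.1 Pair Reachability and Gadgets

An instance of *pair reachability* is an acyclic graph $H$ of size at most $M$ and constant depth. It has distinct sources $s_i$ and distinct sinks $t_i$. Pair $i$ is *positive* if $s_i$ reaches $t_i$.

Cycle detection reduces to this problem by color-coding [2]. Color the vertices randomly with $\mathbb Z_h$, and keep only edges that increase the color by one. Split each vertex of color $0$ into a source and a sink. Every positive pair gives an $h$-cycle, and a fixed $h$-cycle gives a positive pair with probability at least $h^{-h}$.

To contradict the hypothesis, it therefore suffices to find a positive pair, whenever one exists, in time $O(M^{2-\epsilon'})$ with $\epsilon'>0$ independent of $h$. Constants hidden in $O$ and $\Omega$ may depend on $h$ and the GAPs.

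A *gadget* is an acyclic graph with unit edge probabilities, an entry node and an exit node. Outside edges arrive only at the entry and leave only from the exit. Gadgets contain no $\mathcal B$-seeds. The following properties depend only on the thresholds inside a gadget.

- It *leaks* if it has an entry-to-exit path of $\mathcal A$-ready nodes.
- It *conducts* if its exit adopts $\mathcal A$ whenever its entry is informed of both products. It *conducts fully* if the exit then adopts both.
- It is *sealed* if its exit cannot adopt $\mathcal A$ unless the gadget contains an $\mathcal A$-seed.

**Lemma 2.** *Let $a<c$ and $b>0$. There is $\kappa>0$, depending only on the GAPs, such that the following gadgets can be constructed explicitly for every $\eta\in(0,1/4)$.*

*(i) If $b>a$: a **valve** of size $\mathrm{polylog}(1/\eta)$ that leaks with probability at most $\eta$ and conducts fully with probability at least $\kappa$.*

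*(ii) If $b=a$: a **valve** of size $\mathrm{poly}(1/\eta)$ that leaks with probability at most $\eta$ and conducts with probability at least $\kappa$.*

*(iii) If $b=b'>a$ and $c<1$: a **filter** of size $\mathrm{polylog}(1/\eta)$ that is sealed with probability at least $1-\eta$, and has an entry-to-exit path of $\mathcal B$-ready nodes with probability at least $\kappa$.*

The proof is in the appendix. Let $Z$ be the set of nodes reachable from $S_{\mathcal B}$ by live edges.

**Lemma 3.** *For any complementary GAPs, suppose a gadget does not leak, contains no $\mathcal A$-seed, and has its entry outside $Z$. Then its exit does not adopt $\mathcal A$.*

*Proof.* No node of the gadget lies in $Z$, so none adopts $\mathcal B$. A path of $\mathcal A$-adopters through the gadget would therefore consist of $\mathcal A$-ready nodes. ∎

### 6.2 No Near-Linear Algorithm When $b\ge a$

The idea is to use one unlikely edge twice. First it lets $\mathcal B$ enter $H$ at $s_i$. If $\mathcal B$ arrives at $t_i$, it opens a valve. Then $\mathcal A$ passes through the valve and crosses the same edge to a large audience. Arrival at another sink is useless, since that sink's own unlikely edges are almost always blocked.

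*Proof of Theorem 2(i).* Let $g\ge2$ be an integer, and use valves with $\eta=g^{-10}$. They have size at most $g^C$, where $C\ge1$ depends only on the GAPs. Set $\beta=1/(C+6)$ and $g=\lfloor M^\beta\rfloor$.

**Construction.** Create $g^4$ *hubs*, each pointing to $M$ private leaves. Divide the pairs into at most $\lceil M/g\rceil$ groups of at most $g$ pairs, and give each group its own copy of $H$. For each pair $i$ in a group and each $j\in[g]$, attach to that copy
$$t_i\to\boxed{\text{test valve}}\to x_{ij}\dashrightarrow y_{ij}\to s_i.\tag{3}$$
The dashed edge is *rare* and has probability $p=g^{-4}$. Connect $y_{ij}$ to every hub through a separate *output valve*. All other edges have probability one.

The *branch* $(i,j)$ consists of its test valve, $x_{ij}$, $y_{ij}$ and its output valves. Its only incoming edge comes from $t_i$. The $\mathcal B$-seeds are the nodes $x_{ij}$ and the hubs.

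A group, including its branches, has size $O(M+g^{6+C})=O(M)$. Thus $N=O(M^2/g+g^4M)=O(M^2/g)$.

**Claim 1.** *If pair $i$ is positive and $t_i$ is the $\mathcal A$-seed, each hub adopts $\mathcal A$ with probability $\Omega(g^{-3})$.*

Here $t_i$ is taken in the copy of $H$ belonging to the group of $i$. Fix a hub and an index $j$. With probability at least $p/2$, the edge $(x_{ij},y_{ij})$ is the only live rare edge of pair $i$. Independently, with constant probability, all of the following hold:

- $y_{ij}$ and the nodes of a fixed $s_i$-to-$t_i$ path are $\mathcal B$-ready;
- the test valve and the relevant output valve conduct;
- $x_{ij}$, $y_{ij}$ and the hub are $\mathcal A$-willing.

Then $\mathcal B$ travels from $x_{ij}$ to $t_i$. Next, $\mathcal A$ crosses the test valve, the rare edge and the output valve, and the hub adopts it. These events are disjoint for the $g$ values of $j$, which proves the claim.

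Given that its hub adopts $\mathcal A$, a leaf does so with probability at least $bc$. Hence $\sigma(\{t_i\})=\Omega(gM)$.

**Claim 2.** *If the $\mathcal A$-seed $u$ lies in a group with no positive pair, at most $5$ hubs adopt $\mathcal A$ in expectation.*

Consider three bad events within this group:

- some valve leaks, which has probability at most $g^2(1+g^4)\eta\le2g^{-4}$;
- two rare edges are live, which has probability at most $(g^2p)^2=g^{-4}$;
- $u$ lies in a branch whose rare edge is live, which has probability at most $g^{-4}$.

There are $g^4$ hubs, so these events contribute at most $4$ to the expectation.

Suppose none occurs, and that $\mathcal A$ exits an output valve of branch $(i,j)$ that does not contain $u$. By Lemma 3, $y_{ij}\in Z$, so the rare edge of this branch is live. It is then the only live rare edge in the group, and $u$ is outside the branch. So $\mathcal A$ must have crossed the test valve, and Lemma 3 gives $t_i\in Z$.

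But every node of this copy of $H$ that lies in $Z$ is reachable from $s_i$ within $H$. Thus pair $i$ is positive, a contradiction. Only an output valve containing $u$ can therefore deliver $\mathcal A$ to a hub. This adds at most one hub and proves the claim.

**Conclusion.** Every node outside the groups with a positive pair, including every hub and leaf, has spread $O(M)$. Put $\gamma=\beta/4$, so that $N^\gamma=O(M^{\beta/2})=o(g)$. If a positive pair exists, an $N^{-\gamma}$-approximation must return a node in a group containing one. We test that group's pairs in time $O(gM)$. An $O(N^{1+\gamma})$-time algorithm would thus find a positive pair in time $O(M^{2-\beta/2})$, contradicting the hypothesis. ∎

### 6.3 A Tight Quadratic Bound

To reach exponent $2$, the network must be barely larger than $H$. We make two changes. Filters keep $\mathcal A$ from spreading inside $H$, so a single copy suffices. A butterfly network lets all branches share one audience without creating a valuable seed along the way.

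*Proof of Theorem 2(ii).* We may assume $\epsilon<1$; hidden constants may now depend on it. Set
$$f=\lceil24/\epsilon\rceil,\quad d=\lceil M^{1/f}\rceil,\quad L=f+5,\quad p=d^{-(f+4)},\quad\eta=d^{-2L}.$$
Let $\Delta=\mathrm{polylog}\,M$ bound the sizes of the valves and filters in Lemma 2.

**Construction.** Replace the out-edges of each node of $H$ by a $d$-ary out-tree. This preserves reachability, keeps the size $O(M)$ and the depth constant, and makes all out-degrees at most $d$. Then replace every node by a filter, with edges running from exits to entries.

For each pair $i$ and each $j\in[d^2]$, attach a branch as in (3). It runs from the exit of the filter of $t_i$ to the entry of the filter of $s_i$. Its rare edge has probability $p$, and it has no output valves. The $\mathcal B$-seeds are the nodes $x_{ij}$.

Next take a butterfly with levels $0,\dots,L$, each indexed by $[d]^L$. A vertex on level $l-1$ points to the $d$ vertices on level $l$ that agree with it outside coordinate $l$. Replace every vertex by a valve from Lemma 2(i). There are at most $d^{f+2}$ branches, so we can connect each $y_{ij}$ to a different valve on level $0$. All edges other than the rare ones have probability one.

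There are $O(d^L)$ gadgets. Hence $n=O(\Delta d^L)$ and $N=O(d^{L+1})$.

**A positive pair gives spread $\Omega(d^3)$.** Seed the exit of the filter of $t_i$, where pair $i$ is positive. Fix $j$ and a vertex $z$ on level $L$. With probability $\Omega(p)$, all of the following hold:

- $(x_{ij},y_{ij})$ is the only live rare edge of pair $i$;
- the filters along a fixed $s_i$-to-$t_i$ path have entry-to-exit paths of $\mathcal B$-ready nodes;
- $x_{ij}$ and $y_{ij}$ are $\mathcal A$-willing, and $y_{ij}$ is $\mathcal B$-ready;
- the test valve and the $L+1$ valves leading from $y_{ij}$ to $z$ conduct fully.

Then the exit of $z$ adopts $\mathcal A$. For fixed $z$, these events are disjoint in $j$. Summing gives spread $\Omega(d^2\cdot d^Lp)=\Omega(d^3)$.

**Other seeds have spread $O(\Delta d^2)$.** Let $u$ lie outside the filters of the sinks of positive pairs. The probability that some valve leaks or some filter is unsealed is $O(d^{-L})$. This event contributes $O(\Delta)$ to the spread, so assume it does not occur.

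A butterfly vertex $z$ on level $l$ is reachable from $d^l$ vertices on level $0$. Its entry therefore lies in $Z$ with probability at most $d^lp$. It reaches at most $2d^{L-l}$ vertices.

Let $Y_z$ consist of the nodes of valve $z$, together with all nodes downstream if its entry lies in $Z$. Then
$$\mathbb E|Y_z|\le\Delta+d^lp\cdot2\Delta d^{L-l}=O(\Delta d).$$
By Lemma 3, a path of $\mathcal A$-adopters from $u$ that enters valve $z$ from outside remains in $Y_z$. There are four cases.

1. *$u$ is in a butterfly valve.* The adopters lie in that valve and the sets $Y_z$ of its at most $d$ successors. Their expected number is $O(\Delta d^2)$.
2. *$u$ is in branch $(i,j)$.* The adopters lie in that branch, the sealed filter of $s_i$, and one set $Y_z$. Their expected number is $O(\Delta d)$.
3. *$u$ is in the filter of a node that is not any $t_i$.* The adopters lie in this filter and at most $d$ others. There are $O(\Delta d)$ of them.
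4. *$u$ is in the filter of $t_i$, and pair $i$ is not positive.* This filter and the branches of pair $i$ have $O(\Delta d^2)$ nodes. To leave them, $\mathcal A$ must cross a live rare edge of pair $i$. It must also cross a test valve, so the exit of the filter of $t_i$ lies in $Z$. Since pair $i$ is not positive, this requires a live rare edge of another pair. Both edges exist with probability at most $(d^2p)(d^{f+2}p)=p$. The additional spread is at most $pn=O(\Delta d)$.

**Conclusion.** Put $\gamma=1/(2L+2)$, so that $N^\gamma=O(\sqrt d)=o(d/\Delta)$. If a positive pair exists, an $N^{-\gamma}$-approximation returns a node that identifies one. A single search in $H$ verifies it. An $O(N^{2-\epsilon})$-time algorithm would give total time
$$O\big(M^{(1+6/f)(2-\epsilon)}\big)=O(M^{2-\epsilon/2}),$$
contradicting the hypothesis. ∎

### 6.4 A Lower Bound for CompInfMax

*Proof of Theorem 3.* Use the network of §6.2 with the products exchanged. The nodes $x_{ij}$ and the hubs are now $\mathcal A$-seeds, and we choose one $\mathcal B$-seed. The valves come from Lemma 2(i) or (ii), with $(b,b',a)$ in place of $(a,c,b)$. This is allowed because $b<b'$ and $a\ge b>0$.

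These two parts of Lemma 2, Lemma 3, and Claims 1 and 2 do not use one-way complementarity. So the claims now describe the hubs that adopt $\mathcal B$.

Every hub adopts $\mathcal A$, and every leaf is informed of it. A leaf can therefore contribute to the boost only by adopting $\mathcal B$. A seed cannot affect any group other than its own. By Claim 2, the boost is $O(M)$ unless the seed lies in a group with a positive pair.

Conversely, suppose a hub adopts $\mathcal B$. Each of its leaves is $\mathcal B$-ready and has $\alpha_{\mathcal A}\in(a,c]$ with probability $b(c-a)>0$. Such a leaf contributes to the boost, and no node contributes negatively. By Claim 1, the sink of a positive pair gives boost $\Omega(gM)$. The conclusion follows as in §6.2. Seeding a hub always gives boost $\Omega(M)$, so the optimum is at least $1$ for large $M$. ∎

## 7 Conclusions & Future Work

Within the submodular region of complementary Com-IC, and outside the cases $a=c$ and $b=0$, the relative contagiousness of the two products determines whether SelfInfMax scales. Near-linear time is possible when the promoted product is strictly more contagious. Otherwise it would refute the $k$-Cycle Hypothesis.

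Several questions remain open. We have not determined the exact exponent when $b=a$, where for one seed it lies conditionally in $(1,3/2]$, or when $b>a$ and $c=1$. For $b<a$, we do not know whether the factor $k$ can be removed as in [14, 16]. Our reductions use directed networks with some polynomially small edge probabilities, and restricted networks may be easier. Finally, our treatment of CompInfMax is partial. It leaves open $b>a$, which includes the cross-submodular case $b=1$ identified in [5].

## Appendix: Proof of Lemma 2

**Amplification.** For fixed $0\le\pi<\rho\le1$, there are positive integers $w,L\le\mathrm{polylog}(1/\eta)$ with
$$\big(1-(1-\pi)^w\big)^L\le\eta,\qquad L(1-\rho)^w\le1/4.\tag{4}$$
Indeed, $L=\lceil(1-\pi)^{-w}\ln(1/\eta)\rceil$ gives the first inequality. The left side of the second is then at most $(1+\ln(1/\eta))\big(\frac{1-\rho}{1-\pi}\big)^w$, so some $w=O(\log\log(1/\eta))$ suffices.

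**Layers.** A *layer* is a set of $w$ nodes. We join one layer to another by adding all edges from the first to the second. A layer is

- *$\mathcal A$-open* if it contains an $\mathcal A$-ready node;
- *$\mathcal B$-open* if it contains a $\mathcal B$-ready node;
- *good* if it is $\mathcal B$-open and contains a node that is either $\mathcal A$-ready, or both $\mathcal A$-willing and $\mathcal B$-ready.

A node has the last property with probability $\bar a=a+(c-a)b>a$. An $\mathcal A$-open layer informed of $\mathcal A$ passes it on. A good layer informed of both products passes both on. These statements hold for every $b'\ge b$.

### A.1 The Valve for $b>a$

Apply (4) with $\pi=a$ and $\rho=\min(b,\bar a)$. Place a chain of $L$ layers between the entry and the exit. A leak requires every layer to be $\mathcal A$-open, which has probability at most $\eta$.

All layers are good with probability at least $1-2L(1-\rho)^w\ge1/2$. The entry and exit are both $\mathcal A$-willing and $\mathcal B$-ready with probability $(bc)^2$. So the valve conducts fully with probability at least $(bc)^2/2$. ∎

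### A.2 The Valve for $b=a$

Here $0<b<1$, and the two products are equally likely to cross a chain on their own. We exploit the fact that $\mathcal A$ can travel with $\mathcal B$ for part of a route and then continue alone. A long route offers many places to switch.

**Parameters.** Put $\xi=(1-b)^w$ and $\zeta=(1-\bar a)^w$. A layer is $\mathcal A$-open and $\mathcal B$-open independently, each with probability $1-\xi$. It is $\mathcal B$-open but not good with probability at most $\zeta$.

Let $L=\lceil2/\eta\rceil$ and $K=16L^3$. Let $J$ be the least integer with $q:=(1-\xi)^J\le1/K$. Then $q\ge(1-\xi)/K$ and $J\le1+(\ln K)/\xi$. Both $\xi$ and $\zeta/\xi$ decay exponentially in $w$. So we can choose $w=O(\log L)$ with
$$2(L+1)\xi+2LJ\zeta\le1/4.\tag{5}$$
For this choice, $J=\mathrm{poly}(L)$.

**One block.** A block has levels $0,\dots,L$ of layers called *junctions*. Levels $0$ and $L$ have one junction each, and every other level has $K$. Each two junctions on consecutive levels are joined by a private *link*, which is a chain of $J$ layers.

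A *route* chooses one junction on each level, so there are $K^{L-1}$ routes. Put $\mu=K^{L-1}q^L$. By (5), $1/(2K)\le\mu\le1/K$. By a union bound, a path of $\mathcal A$-ready nodes crosses the block with probability at most $\mu$.

For a route $P$ and $0\le j\le L$, let $E_{P,j}$ be the event that the first $j$ links consist of $\mathcal B$-open layers and the remaining links consist of $\mathcal A$-open layers. It has probability $q^L$.

Let $E^*_{P,j}\subseteq E_{P,j}$ require, in addition, that the layers of the first $j$ links are good and that every junction of $P$ is open for both products. Such junctions are good. By (5), $\Pr[E^*_{P,j}\mid E_{P,j}]\ge3/4$. If $E^*_{P,j}$ holds and the first junction is informed of both products, then $\mathcal A$ crosses the block.

**These events rarely overlap.** Fix $(P,j)$. For $(P',j')\ne(P,j)$, let $S\subseteq[L]$ be the set of positions at which the two events use different links or different products. Then $S\ne\emptyset$ and
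$$\Pr[E_{P',j'}\mid E_{P,j}]=q^{|S|}\le K^{-|S|}.$$

Suppose $S$ consists of $i$ maximal intervals. There are at most $L^{2i}$ such sets. A junction of $P'$ can differ from that of $P$ only if both adjacent positions lie in $S$. So at most $K^{|S|-i}$ routes $P'$ are compatible with $S$. Therefore
$$\sum_{(P',j')\ne(P,j)}\Pr[E_{P',j'}\mid E_{P,j}]\le(L+1)\sum_{i\ge1}(L^2/K)^i\le1/4.$$
By Bonferroni's inequality, some $E^*_{P,j}$ occurs with probability at least $(L+1)\mu\,(3/4-1/4)\ge L\mu/2$.

**The valve.** Put $\lceil1/(L\mu)\rceil\le2K$ blocks in parallel between the entry and the exit. The size is $\mathrm{poly}(L)$, and the leak probability is at most $1/L+\mu\le\eta$. With probability at least $1-e^{-1/2}$, some block satisfies one of the events $E^*_{P,j}$. The entry and exit are ready for both products with probability $b^4$. So the valve conducts with probability at least $b^4(1-e^{-1/2})$. ∎

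### A.3 The Filter

Since $\max(bc,a)<b$, we can fix an integer $r$ with
$$\pi:=(r+1)\max(bc,a)^r<b^r=:\rho.$$
Choose $w,L$ by (4). A *rung* is a directed path on $r$ nodes, and a *stage* consists of $w$ disjoint rungs. Chain $L$ stages, joining the last nodes of each stage to all first nodes of the next. The entry points to the first nodes of the first stage, and the last nodes of the last stage point to the exit.

The $\mathcal B$-adopters of a rung form a prefix of it, and they are $\mathcal B$-ready because $b=b'$. Suppose $\mathcal A$ crosses a rung that contains no seed. Then, for some $0\le i\le r$, its first $i$ nodes are $\mathcal A$-willing and $\mathcal B$-ready, and its other nodes are $\mathcal A$-ready. This condition on the thresholds has probability at most $\sum_{i=0}^r(bc)^ia^{r-i}\le\pi$.

The filter is sealed unless every stage has such a rung. By (4), that has probability at most $\eta$. Also by (4), every stage has a rung of $\mathcal B$-ready nodes with probability at least $3/4$. Including the entry and the exit, a $\mathcal B$-ready path crosses the filter with probability at least $3b^2/4$. ∎
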